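\documentclass[preprint,number]{elsarticle}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newdefinition{ex}{Example}[section]
\newdefinition{rmk}{Remark}[section]
\newproof{pf}{Proof}

\begin{document}

\begin{frontmatter}

\title{On Wiener -- Hopf factorization of scalar polynomials via division with remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $p(z)$ be a polynomial with zeros on both sides of the unit circle and none on it. A theorem of V.M.~Adukov recovers both Wiener -- Hopf factors of $p(z)$ from two finite Toeplitz systems, of large enough order, formed from the Laurent coefficients of $1/p(z)$. We give a short self-contained proof in which division with remainder replaces the theory of indices and essential polynomials. The proof also allows systems of order one less than in the original statement. Bounds for the condition number and for the effect of small errors in the Laurent coefficients follow from the same identities.
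\end{abstract}

\begin{keyword}
Wiener -- Hopf factorization \sep polynomial factorization \sep Toeplitz matrices
\MSC[2010] 47A68 \sep 15B05 \sep 12D05
\end{keyword}

\end{frontmatter}

\section{Introduction}

Constructive methods of Wiener -- Hopf factorization often include a step in which a scalar polynomial $p(z)$, with no zeros on the unit circle, is split into a factor with zeros inside the circle and a factor with zeros outside it (see the survey \cite{KAMR}). This can be done without computing the zeros. D.A.~Bini and A.~B\"ottcher \cite{BB} used for this purpose finite Toeplitz matrices whose entries are Laurent coefficients of $1/p(z)$. V.M.~Adukov \cite[Theorem 4.4]{A18} proved that these matrices are invertible from an explicit order on, and that two linear systems with them give the two factors exactly. For the relation between the two methods we rely on the account in \cite{A18}.

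The substance of Adukov's theorem is the invertibility. The matrices are in general neither Hermitian nor definite, and it is not enough to exhibit solutions of the systems. The proof in \cite{A18} imports from \cite{A98} a description of the kernels of a family of rectangular Toeplitz matrices, a formula for the indices of a sequence, and a test for essential polynomials. It then passes through three intermediate theorems.

Invertibility can also be obtained from other known results. One may apply a criterion of Gohberg -- Semencul type, which deduces it from the solvability of two special systems \cite{GS,LS}. One may instead evaluate the determinant by an identity of G.~Baxter \cite{Baxter}. For a treatment of such identities by partial fractions and the Cauchy -- Binet formula see \cite[Section 3]{PZ}; for the more general Borodin -- Okounkov formula see \cite{BW}. Each of these routes rests on a separate theorem about Toeplitz matrices.

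The proof below needs no such theorem. We write down polynomials whose images under a certain linear map form a triangular matrix with ones on the diagonal. Division with remainder lowers their degrees without changing the images, and this makes the Toeplitz matrix surjective. The divisor and the first of these polynomials supply the solutions of the two systems. There is no analysis of kernels, no determinant, and no distinction between simple and multiple zeros.

The ingredients are old. The two identities (\ref{two}) from which we start are the computation behind the Bernstein -- Szeg\H{o} polynomials \cite[Section 11.2]{Sz}, and they occur in integral form in the proof of \cite[Theorem 4.1]{A18}. Reduction modulo a polynomial is the basic device of P.A.~Fuhrmann's approach to Hankel and Bezout matrices (see \cite{HF}). Our contribution is the observation that these two identities and a division already prove the whole theorem.

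Section 2 fixes the notation. Section 3 contains the theorem and its proof. Section 4, which is not needed for that proof, derives a kernel description, a formula for the inverse, and error bounds.

\section{Preliminaries}

Throughout the paper $p(z)$ is a complex polynomial of degree $\nu$ with no zeros on the unit circle $\mathbb T$ and with $\varkappa$ zeros inside it, counted with multiplicity. As in \cite{A18}, we exclude the trivial cases by assuming $0<\varkappa<\nu$, and we put $n_0=\max\{\varkappa,\nu-\varkappa\}$.

Write $p=p_1p_2$, where $p_1$ is monic of degree $\varkappa$ and carries the zeros inside $\mathbb T$. The Wiener -- Hopf factorization of $p$ is
$$
p(z)=p_-(z)z^{\varkappa}p_+(z),\qquad p_-(z)=z^{-\varkappa}p_1(z),\qquad p_+(z)=p_2(z).
$$
All Laurent expansions are taken in a neighbourhood of $\mathbb T$. The function $1/p_+$ is analytic for $|z|\le 1$, and $1/p_-$ is analytic for $|z|\ge1$ and equals $1$ at infinity. Thus
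\begin{equation}\label{series}
\frac1{p_+(z)}=a_0+a_1z+a_2z^2+\cdots,\qquad
\frac1{p_-(z)}=1+a_{-1}z^{-1}+a_{-2}z^{-2}+\cdots .
\end{equation}

Let $1/p(z)=\sum_{k\in\mathbb Z}c_kz^k$, and put
$$
A_n=(c_{i-j-\varkappa})_{i,j=0}^{n},\qquad
b_n=(c_{-n-\varkappa},\ldots,c_{-1-\varkappa})^T .
$$
In \cite{A18} the matrix $A_n$ is denoted by $T_{-\varkappa}(c_{-n-\varkappa}^{\,n-\varkappa})$. The standard basis of $\mathbb C^{n+1}$ is $e_0,\ldots,e_n$. We identify a polynomial of degree at most $n$ with the column of its $n+1$ coefficients, in ascending order.

Finally, let
$$
f(z)=\frac{z^\varkappa}{p(z)}=\frac1{p_-(z)p_+(z)}=\sum_{k\in\mathbb Z}c_{k-\varkappa}z^k .
$$
For a polynomial $x(z)$ of \emph{any} degree, let $L_nx$ be the column of the coefficients of $z^0,\ldots,z^n$ in $f(z)x(z)$. The map $L_n$ is linear, and the $i$-th entry of $L_n(z^j)$ is $c_{i-j-\varkappa}$. Hence
\begin{equation}\label{LA}
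L_nx=A_nx\quad\text{if }\deg x\le n,\qquad\qquad L_{n-1}(z^n)=b_n .
\end{equation}

\section{Construction of the Wiener -- Hopf factorization}

The following statement contains \cite[Theorem 4.4]{A18}, where the first assertion is made for $n\ge n_0$ and the second for $n\ge n_0+1$.

\begin{thm}\label{main}
The matrix $A_n$ is invertible for every $n\ge\varkappa-1$.

Let $n\ge n_0$, and let $\alpha=(\alpha_1,\ldots,\alpha_n)^T$ and $\beta=(\beta_0,\ldots,\beta_n)^T$ be the solutions of
\begin{equation}\label{systems}
A_{n-1}\alpha=-b_n,\qquad A_n\beta=e_0 .
\end{equation}
Then $\alpha_k=0$ for $k\le n-\varkappa$, $\beta_k=0$ for $k>\nu-\varkappa$, $\beta_0\ne0$, and
\begin{align*}
p_-(z)&=z^{-\varkappa}(\alpha_{n-\varkappa+1}+\cdots+\alpha_nz^{\varkappa-1}+z^\varkappa),\\
p_+(z)&=\beta_0+\beta_1z+\cdots+\beta_{\nu-\varkappa}z^{\nu-\varkappa}.
\end{align*}
\end{thm}

\begin{pf}
Let $n\ge\varkappa-1$. Then $q_n=z^{n+1}p_-$ is a monic polynomial of degree $n+1$. We have
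\begin{equation}\label{two}
f\cdot q_n=\frac{z^{n+1}}{p_+},\qquad f\cdot z^jp_+=\frac{z^j}{p_-}.
\end{equation}
By (\ref{series}), the first function contains only powers above $z^n$, so $L_n$ annihilates every polynomial multiple of $q_n$. The second is $z^j$ plus lower powers, so the columns $L_n(z^jp_+)$, $j=0,\ldots,n$, form an upper triangular matrix $U$ with ones on the diagonal.

Let $r_j$ be the remainder of $z^jp_+$ on division by $q_n$. Then $\deg r_j\le n$ and
\begin{equation}\label{key}
A_nr_j=L_nr_j=L_n(z^jp_+).
\end{equation}
Thus the range of the square matrix $A_n$ contains all columns of $U$, and $A_n$ is invertible.

Now let $n\ge n_0$. Both $A_{n-1}$ and $A_n$ are invertible, so each system in (\ref{systems}) has exactly one solution. We have just seen that $L_{n-1}q_{n-1}=0$ and $L_np_+=e_0$. Since $q_{n-1}$ is monic of degree $n$ and $\deg p_+\le n$, by (\ref{LA}) these equalities read
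$$
A_{n-1}(q_{n-1}-z^n)=-b_n,\qquad A_np_+=e_0 .
$$
Therefore
$$
\alpha_1+\cdots+\alpha_nz^{n-1}+z^n=q_{n-1}=z^{n-\varkappa}p_1,\qquad
\beta_0+\cdots+\beta_nz^n=p_+ .
$$
Comparing coefficients and using $p_+(0)\ne0$, we obtain all the assertions. $\ \ \Box$
\end{pf}

\begin{rmk}
If $R$ is the matrix with columns $r_0,\ldots,r_n$, then (\ref{key}) says that $A_nR=U$. Here $R$ represents multiplication by $p_+$ modulo $q_n$, so its eigenvalues are the values of $p_+$ at the zeros of $q_n$. Denoting the zeros of $p_1$ by $\xi_1,\ldots,\xi_\varkappa$, we get
$$
\det A_n=\frac{1}{p_+(0)^{\,n+1-\varkappa}\,p_+(\xi_1)\cdots p_+(\xi_\varkappa)},\qquad n\ge\varkappa-1 .
$$
Baxter's identity for the symbol $f$ is thus a by-product of the proof.
\end{rmk}

\begin{ex}
Let $p(z)=(z-\frac12)(z-3)$ and $n=n_0=1$. Then $c_{-2}=-\frac15$, $c_{-1}=-\frac25$, $c_0=-\frac2{15}$. Division by $q_1=z^2-\frac12z$ gives $r_0=z-3$ and $r_1=-\frac52z$, and the relation $A_1R=U$ is
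$$
-\frac1{15}\begin{pmatrix}6&3\\2&6\end{pmatrix}
\begin{pmatrix}-3&0\\1&-5/2\end{pmatrix}=
\begin{pmatrix}1&1/2\\0&1\end{pmatrix}.
$$
Its first column shows that $\beta=(-3,1)^T$. The other system is $-\frac25\alpha_1=\frac15$, whence $\alpha_1=-\frac12$.
\end{ex}

\section{Some computational consequences}

The theory of essential polynomials is also used in \cite{A18} to justify the algorithm and to invert $A_n$. We show that it can be avoided there as well. Below, the norm of a vector or of a Laurent polynomial is the sum of the moduli of its coefficients. The norm of a matrix is the largest norm of its columns. Put $M=\|p_1\|\,\|p_2\|$.

\subsection{The kernel used in the algorithm}

The algorithm of \cite{A18} extracts the factors from the kernel of the matrix $A_n'=(c_{i-j-\varkappa})$, $1\le i\le n$, $0\le j\le n+1$.

\begin{cor}
For $n\ge n_0$ the polynomials $q_n=z^{n+1}p_-$ and $p_+$ form a basis of $\ker A_n'$.
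\end{cor}

\begin{pf}
A polynomial $x=x_0+\cdots+x_{n+1}z^{n+1}$ lies in $\ker A_n'$ if and only if $L_nx=\lambda e_0$ for some $\lambda\in\mathbb C$. This holds for $q_n$ and $p_+$, which are independent because their degrees differ. For any such $x$, the polynomial $x-x_{n+1}q_n-\lambda p_+$ has degree at most $n$ and is annihilated by $L_n$. It is zero by Theorem~\ref{main}. $\ \ \Box$
\end{pf}

\subsection{The inverse matrix and the condition number}

The next formula is the Gohberg -- Semencul formula \cite{GS} for $A_n$, which we verify directly. The formula and the resulting bound are given in \cite[Theorem 5.1 and Corollary 5.1]{A18} for $n\ge\nu$.

\begin{prop}\label{inverse}
Let $n\ge n_0-1$ and $0\le j\le n$. Write
$$
z^jp_-=u+u',\qquad z^{j-n-1}p_+=v+v',
$$
where $u,v$ are polynomials and $u',v'$ contain only negative powers of $z$. Then $A_n^{-1}e_j$ is the polynomial
\begin{equation}\label{Bj}
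B_j=p_+u-q_nv=z^{n+1-j}(v'u-u'v).
\end{equation}
Consequently, $\|A_n^{-1}\|\le M$.
\end{prop}

\begin{pf}
The two expressions in (\ref{Bj}) agree because $p_+=z^{n+1-j}(v+v')$ and $q_n=z^{n+1-j}(u+u')$. The first shows that $B_j$ is a polynomial. Both $u$ and $v$ have degree at most $j$, since $\deg p_+\le n+1$. So the second expression shows that $\deg B_j\le n$.

Next, $fp_+u=u/p_-=z^j-u'/p_-$, and $u'/p_-$ contains only negative powers. As $L_n(q_nv)=0$, we obtain $A_nB_j=L_nB_j=e_j$. Finally,
$$
\|B_j\|\le\|v'\|\,\|u\|+\|u'\|\,\|v\|\le(\|u\|+\|u'\|)(\|v\|+\|v'\|)=M.\qquad\Box
$$
\end{pf}

\begin{cor}
Suppose that $|p(z)|\ge m>0$ for $\rho\le|z|\le1/\rho$, where $0<\rho<1$. Then for $n\ge n_0-1$
$$
\|A_n\|\,\|A_n^{-1}\|\le\frac{M}{m}\,\frac{1+\rho}{1-\rho}.
$$
\end{cor}

\begin{pf}
Cauchy's inequalities give $|c_k|\le\rho^{|k|}/m$, and $\|A_n\|\le\sum_{k\in\mathbb Z}|c_k|$. Sum the geometric series and apply Proposition~\ref{inverse}. $\ \ \Box$
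\end{pf}

\subsection{Errors in the Laurent coefficients}

Replace the numbers $c_k$ by approximations $\widetilde c_k$, and mark with a tilde all objects built from them. The following bounds are of the same kind as \cite[Theorem 5.3]{A18}.

\begin{prop}
Let $n\ge n_0$ and $\eta=\sum_{k=-n-\varkappa}^{n-\varkappa}|c_k-\widetilde c_k|$. If $M\eta<1$, then the perturbed systems (\ref{systems}) have unique solutions, and
$$
\|\widetilde\alpha-\alpha\|\le\frac{M\eta}{1-M\eta}\,\|p_1\|,\qquad
\|\widetilde\beta-\beta\|\le\frac{M\eta}{1-M\eta}\,\|p_2\| .
$$
\end{prop}

\begin{pf}
Each of $A_{n-1}-\widetilde A_{n-1}$, $A_n-\widetilde A_n$ and $b_n-\widetilde b_n$ has norm at most $\eta$. By Proposition~\ref{inverse} and the Neumann series, $\widetilde A_{n-1}$ and $\widetilde A_n$ have inverses of norm at most $M/(1-M\eta)$. It remains to use the equalities
\begin{align*}
\widetilde A_{n-1}(\widetilde\alpha-\alpha)&=(A_{n-1}-\widetilde A_{n-1})\alpha+(b_n-\widetilde b_n),\\
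\widetilde A_n(\widetilde\beta-\beta)&=(A_n-\widetilde A_n)\beta,
\end{align*}
together with $\|\alpha\|+1=\|p_1\|$ and $\|\beta\|=\|p_2\|$. $\ \ \Box$
\end{pf}

\section{Conclusion}

Adukov's theorem comes down to two facts about the map $L_n$ with $n\ge\varkappa-1$. It is triangular on the polynomials $z^jp_+$, $0\le j\le n$, and it annihilates the multiples of the monic polynomial $z^{n+1}p_-$ of degree $n+1$. Division with remainder turns these facts into the invertibility of the Toeplitz matrix. For $n\ge n_0$ the same facts identify the solutions of both systems.

\end{document}
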